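```latex
\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newcommand{\Vh}{\widehat V}
\newcommand{\Lh}{\widehat\Lambda}
\newcommand{\Xh}{\widehat X}
\newcommand{\Eh}{\widehat E}
\newcommand{\Rh}{\widehat R}
\newcommand{\Sym}{\mathbb S}
\newcommand{\R}{\mathbb R}
\newcommand{\Near}{\mathcal P}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Lip}{Lip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\begin{document}
\begin{frontmatter}

\title{Sharp spectral-norm bounds on the distance from an approximate projection to the set of nearest semidefinite matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the spectral norm, a symmetric matrix generally has many nearest positive semidefinite matrices. We bound the distance from a projection built from approximate eigenpairs to this set. For Ritz pairs with nonnegative Ritz values and a negative semidefinite complementary block, the distance is at most the spectral norm of the residual. The constant $1$ is optimal, and neither a spectral gap nor the dimension enters. This proves the estimate conjectured by Goulart, Nakatsukasa and Rontsis when the error is measured to the set of minimizers; for the Frobenius minimizer alone, no dimension-independent constant exists. More generally, their Frobenius-norm bound for arbitrary approximate eigenpairs holds for the distance to the minimizers in exactly two unitarily invariant norms, up to scaling: the Frobenius norm and the spectral norm. We also show that the positive part of any symmetric $B$ lies within $\frac{2}{\sqrt3}\|A-B\|_2$ of a nearest semidefinite matrix to $A$, again with optimal constant.
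\end{abstract}

\begin{keyword}
positive semidefinite cone \sep matrix nearness problem \sep positive approximant \sep Rayleigh--Ritz \sep norm-preserving dilation
\MSC[2020] 65F15 \sep 15A45 \sep 15A60 \sep 15B48
\end{keyword}

\end{frontmatter}

\section{Introduction}

Replacing a symmetric matrix $A$ by a nearest positive semidefinite matrix is a basic step in repairing covariance estimates and in first-order methods for semidefinite programming~\cite{Higham,RGN}. The usual solution is the positive part $\Pi_+(A)$, obtained by setting the negative eigenvalues to zero. It belongs to the set of minimizers
\[
 \Near(A):=\operatorname*{argmin}_{X\succeq0}\|A-X\|
\]
for every unitarily invariant norm~\cite[Lemma 2.1]{GNR}. In the Frobenius norm it is the only minimizer. In the spectral norm the minimizers are the \emph{positive approximants} of Halmos~\cite{Halmos,Bouldin},
\begin{equation}\label{eq:set}
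 \Near_2(A)=\{X\succeq0:\ A-tI\preceq X\preceq A+tI\},\qquad t=t(A):=\max\{0,-\lambda_{\min}(A)\}.
\end{equation}

An eigensolver returns only an approximation $\Xh=\Vh\Lh\Vh^T$, where $\Vh$ has orthonormal columns and $\Lh\succeq0$. Write
\begin{equation}\label{eq:data}
 R:=A\Vh-\Vh\Lh,\qquad D:=\Vh_\perp^TA\Vh_\perp,\qquad
 \Eh:=\begin{bmatrix}\Vh^TA\Vh-\Lh&\Vh^TA\Vh_\perp\\ \Vh_\perp^TA\Vh&\Pi_+(D)\end{bmatrix}.
\end{equation}
Goulart, Nakatsukasa and Rontsis~\cite[Theorem 2.1]{GNR} proved that
\begin{equation}\label{eq:bound}
 \min_{X\in\Near(A)}\|\Xh-X\|\le\|\Eh\|
\end{equation}
in the Frobenius norm. The bound involves no spectral gap, although the accuracy of $\Vh$ does. In the standard situation, $\Lh=\Vh^TA\Vh$ comes from the Rayleigh--Ritz process and $D\preceq0$, and the right-hand side is $\sqrt2\|R\|_F$.

The spectral norm was left open. In \cite[\S2.2]{GNR} the error in that norm is first defined as the left-hand side of~\eqref{eq:bound} and then, for simplicity, replaced by its upper bound $\|\Xh-\Pi_+(A)\|_2$. The square of the latter is conjectured to be at most $\delta\|R\|_2^2$ for a small constant $\delta$, possibly $2$.

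Two natural approaches to this question fail. The first is to use the continuity of $\Pi_+$. This map is Lipschitz, uniformly in the dimension, in the Schatten $p$-norms with $1<p<\infty$~\cite{Davies}, but not in the spectral norm~\cite{Kato}. There its modulus of continuity on the unit ball has exact order $\epsilon\log\log(1/\epsilon)$~\cite{AP}. The mechanism behind these classical results also rules out the conjecture in its simplified form (Example~\ref{ex:log}). The second approach is to use the continuity of the set~\eqref{eq:set}. However, a perturbation of size $\epsilon$ can move that set by order $\sqrt\epsilon$, already for $3\times3$ matrices (Example~\ref{ex:sqrt}).

We show that the error as first defined is affected by neither problem: \eqref{eq:bound} holds in the spectral norm. In the standard situation this gives
\begin{equation}\label{eq:main}
 \min_{X\in\Near_2(A)}\|\Vh\Lh\Vh^T-X\|_2\le\|R\|_2,
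\end{equation}
which is the conjectured estimate with $\delta=1$. The constant cannot be reduced. We obtain the same bound when the projection is computed from the negative eigenpairs. For arbitrary symmetric $A$ and $B$ we prove the sharp inequality
\begin{equation}\label{eq:pert}
 \min_{X\in\Near_2(A)}\|\Pi_+(B)-X\|_2\le\tfrac{2}{\sqrt3}\|A-B\|_2 .
\end{equation}
Thus a backward error $\epsilon$ in the eigendecomposition causes a forward error of at most $1.155\,\epsilon$ in Halmos's problem. The closest earlier result that we know of is the case $A\succeq0$ of~\eqref{eq:pert}, proved in \cite[\S2.2]{GNR} with constant $\sqrt2$.

We then determine all norms to which \eqref{eq:bound} extends. A unitarily invariant norm satisfies it for matrices of all sizes if and only if it is a multiple of the Frobenius norm or of the spectral norm (Theorem~\ref{thm:norms}). Section~\ref{sec:functions} gives a counterpart of~\eqref{eq:pert}, with a larger constant, for every Lipschitz matrix function.

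The idea behind~\eqref{eq:main} is to project gradually. We write $\Xh=\Pi_+(B)$ for a matrix $B$ close to $A$ and start from the semidefinite matrices $A+tI$ and $B+tI$. Lowering the eigenvalues of the second at unit speed, and stopping each at zero, produces $\Xh$ at time $t$. By~\eqref{eq:set}, the first arrives in $\Near_2(A)$ provided that it stays semidefinite and decreases at speed at most $2$. We use this freedom to keep the two matrices from moving apart. The direction is supplied by the dilation theorem of Davis, Kahan and Weinberger, which appears in~\cite{GNR} as an explanation of why $\Pi_+$ can be expansive.

\emph{Notation.} Matrices are real, and $\Sym^n$ denotes the symmetric $n\times n$ matrices, ordered by $\preceq$. We put $\Pi_-(A):=A-\Pi_+(A)$. The spectral norm is $\|\cdot\|_2$ and the associated distance is $\dist_2$. A contraction is a matrix of spectral norm at most $1$. For $\Vh$ with orthonormal columns, $\Vh_\perp$ is chosen so that $[\Vh\ \Vh_\perp]$ is orthogonal.

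\section{Main result in the spectral norm}\label{sec:main}

We start with a case in which a suitable minimizer can be written down. Suppose that $\Lh=\Vh^TA\Vh\succeq0$ and $D\preceq0$, and that $r:=\|R\|_2$ satisfies $0<r\le2t$, where $t=t(A)$. Apply one step of shifted subspace iteration to $\Vh$ and keep the Ritz values:
\begin{equation}\label{eq:explicit}
 X:=\widetilde V\Lh\widetilde V^T,\qquad \widetilde V:=(A+tI)\Vh(\Lh+tI)^{-1}.
\end{equation}
Put $\Rh:=\Vh_\perp^TA\Vh$, so that $\|\Rh\|_2=r$, and $K:=\Rh(\Lh+tI)^{-1}$. In the basis $[\Vh\ \Vh_\perp]$ we have $\widetilde V=\big[\begin{smallmatrix}I\\K\end{smallmatrix}\big]$ and
\[
 A-X=\begin{bmatrix}0&tK^T\\tK&D-K\Lh K^T\end{bmatrix},\qquad
 X-\Xh=\begin{bmatrix}0&\Lh K^T\\K\Lh&K\Lh K^T\end{bmatrix}.
\]
The Schur complement $D+tI-K(\Lh+tI)K^T$ of $A+tI$ is positive semidefinite. Hence $X\preceq\widetilde V(\Lh+tI)\widetilde V^T\preceq A+tI$. It also follows that $\|K\|_2\le1$, so $A-X\preceq tI$ and $X\in\Near_2(A)$. Next, $\|K\Lh\|_2\le r$ gives $X-\Xh\succeq-rI$. Finally,
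\[
 K(r\Lh+\Lh^2)K^T\preceq K(\Lh+tI)^2K^T\preceq r^2I
\]
gives $X-\Xh\preceq rI$ by another Schur complement. So \eqref{eq:main} holds in this case.

For the general case we follow the plan in the introduction. We use the following result of Parrott~\cite{Parrott} and Davis, Kahan and Weinberger~\cite{DKW}: \emph{if $\big[\begin{smallmatrix}K_{11}\\K_{21}\end{smallmatrix}\big]$ and $[K_{11}\ K_{12}]$ are contractions, then $\big[\begin{smallmatrix}K_{11}&K_{12}\\K_{21}&K_{22}\end{smallmatrix}\big]$ is a contraction for some $K_{22}$.} The next lemma finds a direction in which one semidefinite matrix can follow another. Its first step is a form of Phillips's extension theorem for dual pairs of semidefinite subspaces~\cite{Phillips}.

\begin{lemma}\label{lem:direction}
Let $X,Z\in\Sym^n$ be positive semidefinite, and let $P$ be the orthogonal projector onto the range of $Z$. There is a matrix $Y$ with $0\preceq Y\preceq2I$ such that $X-hY\succeq0$ for all small $h>0$, and
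\begin{equation}\label{eq:direction}
 \|(X-hY)-(Z-hP)\|_2\le\|X-Z\|_2+o(h)\qquad\text{as }h\downarrow0.
\end{equation}
\end{lemma}

\begin{proof}
Let $E:=X-Z$. If $E=0$, take $Y=P$. Otherwise scale $X$ and $Z$ so that $\|E\|_2=1$, and define
\[
 C:=\Big(\frac{I+E}{2}\Big)^{1/2},\qquad S:=\Big(\frac{I-E}{2}\Big)^{1/2}.
\]
Then $C^2+S^2=I$ and $C^2-S^2=E$. For $x\in\ker X$ and $z\in\ker Z$ we have $z^TEz\ge0$, $x^TEx\le0$ and $x^TEz=0$. Equivalently,
\begin{equation}\label{eq:three}
 \|Sz\|_2\le\|Cz\|_2,\qquad \|Cx\|_2\le\|Sx\|_2,\qquad (Sx)^T(Sz)=(Cx)^T(Cz).
\end{equation}
We claim that there is an $n\times n$ contraction $K$ with
\begin{equation}\label{eq:K}
 KCz=Sz\quad(z\in\ker Z),\qquad K^TSx=Cx\quad(x\in\ker X).
\end{equation}
Split the domain of $K$ into $C\ker Z$ and its orthogonal complement, and the codomain into $S\ker X$ and its orthogonal complement. Then \eqref{eq:K} prescribes the first block column and the first block row of $K$. The two inequalities in~\eqref{eq:three} show that these are well defined and are contractions. The equality shows that they agree on their common block. The dilation theorem now gives $K$.

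Let $Q:=I-P$, the orthogonal projector onto $\ker Z$, and set
\[
 L:=C-K^TS,\qquad Y:=L^T(I-CQC)L.
\]
The matrix $\big[\begin{smallmatrix}C\\S\end{smallmatrix}\big]$ has orthonormal columns, so $\|L\|_2\le\|[I\ \ {-K^T}]\|_2\le\sqrt2$. Since $0\preceq CQC\preceq I$, we get $0\preceq Y\preceq2I$. By~\eqref{eq:K}, $L$ vanishes on $\ker X$. Therefore so does $Y$, and $hY\preceq X$ for small $h>0$.

We now compare $Y$ and $P$ on the extreme eigenvectors of $E$. If $Eu=u$, then $Cu=u$ and $Su=0$. Hence $Lu=u$ and
\[
 u^TYu=\|u\|_2^2-\|Qu\|_2^2=u^TPu.
\]
If $Eu=-u$, then $Cu=0$ and $Su=u$, so $Lu=-K^Tu$. Transposing $KCQ=SQ$ gives $QCK^Tu=QSu=Qu$. Hence
\[
 u^TYu=\|K^Tu\|_2^2-\|Qu\|_2^2\le u^TPu.
\]
For symmetric $H$, the right derivative of $\lambda_{\max}(E+hH)$ at $h=0$ is the maximum of $u^THu$ over the unit eigenvectors belonging to $\lambda_{\max}(E)$. Take $H=P-Y$. If $\lambda_{\max}(E)=1$, the first computation gives $\lambda_{\max}(E+hH)\le1+o(h)$. If $\lambda_{\max}(E)<1$, this holds by continuity. In the same way, the second computation gives $\lambda_{\min}(E+hH)\ge-1-o(h)$. This proves~\eqref{eq:direction}.
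\end{proof}

A continuation argument, of the kind used for Nagumo's viability theorem, turns the lemma into a substitute for the nonexpansiveness of $\Pi_+$.

\begin{theorem}\label{thm:nonexp}
Suppose that $A,B\in\Sym^n$ and $t(B)\le t(A)$. Then
\[
 \dist_2\big(\Pi_+(B),\Near_2(A)\big)\le\|A-B\|_2.
\]
\end{theorem}

\begin{proof}
Write $t=t(A)$. For $0\le s\le t$ define
\[
 Z_s:=\Pi_+\big(B+(t-s)I\big),\qquad
 \mathcal C_s:=\{X\succeq0:\ 0\preceq A+tI-X\preceq2sI\},
\]
and $\varphi(s):=\dist_2(Z_s,\mathcal C_s)$. Each $\mathcal C_s$ is compact and contains $A+tI$. The hypothesis gives $Z_0=B+tI$, so $\varphi(0)=\|A-B\|_2$. Also $Z_t=\Pi_+(B)$ and $\mathcal C_t=\Near_2(A)$. We must show that $\varphi(t)\le\varphi(0)$.

Let $s<t$, let $X\in\mathcal C_s$ attain $\varphi(s)$, and apply Lemma~\ref{lem:direction} to $X$ and $Z_s$. For small $h>0$ we have $Z_{s+h}=Z_s-hP$ and $X-hY\in\mathcal C_{s+h}$. Thus
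\begin{equation}\label{eq:dini}
 \varphi(s+h)\le\varphi(s)+o(h).
\end{equation}
Fix $\eta>0$. The pairs $(s,X)$ with $0\le s\le t$, $X\in\mathcal C_s$ and $\|X-Z_s\|_2\le\varphi(0)+\eta s$ form a nonempty compact set. Hence there is a largest $s\in[0,t]$ with $\varphi(s)\le\varphi(0)+\eta s$. By~\eqref{eq:dini} this $s$ equals $t$. Now let $\eta\to0$.
\end{proof}

The hypothesis $t(B)\le t(A)$ cannot be dropped (Example~\ref{ex:sharp}). It does, however, hold automatically for the auxiliary matrix introduced in the proof of \cite[Theorem 2.1]{GNR}.

\begin{theorem}\label{thm:main}
Let $A\in\Sym^n$, let $\Vh\in\R^{n\times k}$ have orthonormal columns, and let $\Lh\in\Sym^k$ be positive semidefinite. Then, with $\Eh$ as in~\eqref{eq:data},
\[
 \dist_2\big(\Vh\Lh\Vh^T,\Near_2(A)\big)\le\|\Eh\|_2 .
\]
\end{theorem}

\begin{proof}
Let
\begin{equation}\label{eq:B}
 B:=\Vh\Lh\Vh^T+\Vh_\perp\Pi_-(D)\Vh_\perp^T.
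\end{equation}
Then $\Pi_+(B)=\Vh\Lh\Vh^T$, and $A-B$ is represented by $\Eh$ in the basis $[\Vh\ \Vh_\perp]$. Since $D$ is a compression of $A$, we have $t(B)=t(D)\le t(A)$. Apply Theorem~\ref{thm:nonexp}.
\end{proof}

For Ritz pairs the bound can be expressed through two numbers.

\begin{corollary}\label{cor:ritz}
Suppose in Theorem~\ref{thm:main} that $\Lh=\Vh^TA\Vh$, and put $r:=\|R\|_2$ and $d:=\|\Pi_+(D)\|_2$. Then
\begin{equation}\label{eq:ritz}
 \dist_2\big(\Vh\Lh\Vh^T,\Near_2(A)\big)\le\frac{d+\sqrt{d^2+4r^2}}{2}.
\end{equation}
In particular, \eqref{eq:main} holds when $D\preceq0$.
\end{corollary}

\begin{proof}
The blocks of $\Eh$ have spectral norms $0,r,r,d$. Hence $\|\Eh\|_2\le\big\|\big[\begin{smallmatrix}0&r\\r&d\end{smallmatrix}\big]\big\|_2$.
\end{proof}

Arbitrary perturbations cost only a small factor.

\begin{corollary}\label{cor:pert}
Inequality~\eqref{eq:pert} holds for all $A,B\in\Sym^n$.
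\end{corollary}

\begin{proof}
Let $t=t(A)$, $E=A-B$ and $B':=\Pi_+(B+tI)-tI$. Then $t(B')\le t$ and $\Pi_+(B')=\Pi_+(B)$. By Theorem~\ref{thm:nonexp} it suffices to bound $\|A-B'\|_2$.

Let $Q$ be the spectral projector of $B$ for the eigenvalues below $-t$. Since $A+tI\succeq0$,
\[
 0\preceq B'-B=-Q(B+tI)Q\preceq QEQ,
\]
and so $E-QEQ\preceq A-B'\preceq E$. Write a unit vector as $u=x+y$ with $y=Qu$, and put $\xi=\|x\|_2^2$. Then
\[
 |u^T(E-QEQ)u|=|(x+2y)^TEx|\le\sqrt{\xi(4-3\xi)}\,\|E\|_2\le\tfrac{2}{\sqrt3}\|E\|_2 .\qedhere
\]
\end{proof}

The number $2/\sqrt3$ is the known norm of $2\times2$ triangular truncation~\cite{ACN}. Both corollaries are sharp already for $n=2$.

\begin{example}\label{ex:sharp}
Given $r,d\ge0$, take $A=\big[\begin{smallmatrix}M&r\\r&d\end{smallmatrix}\big]$, $\Vh=e_1$ and $\Lh=M$. Every element of $\Near_2(A)$ lies at distance $t(A)$ from $A$, and $t(A)\to0$ as $M\to\infty$. The left-hand side of~\eqref{eq:ritz} therefore tends to $\big\|\big[\begin{smallmatrix}0&r\\r&d\end{smallmatrix}\big]\big\|_2$, which is the right-hand side.

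For~\eqref{eq:pert} we adjust an example in \cite[\S2.2]{GNR}. Let
\[
 A=\begin{bmatrix}M&\sqrt2\\ \sqrt2&2/M\end{bmatrix}\succeq0,\qquad B=\begin{bmatrix}M+1&0\\0&-1\end{bmatrix}.
\]
Here $\Near_2(A)=\{A\}$. As $M\to\infty$ we have $\|A-\Pi_+(B)\|_2\to2$ and $\|A-B\|_2\to\sqrt3$.
\end{example}

\subsection{When the negative eigenpairs are computed}

If $A$ has few negative eigenvalues, it is cheaper to approximate $\Pi_-(A)$ and subtract the result from $A$. In the Frobenius norm this case reduces to the previous one on replacing $A$ by $-A$ \cite[\S2.1]{GNR}. That reduction is not available here, because $\Near_2(A)\ne A+\Near_2(-A)$ in general. We give a separate construction, which needs no condition on $t(B)$.

\begin{theorem}\label{thm:neg}
For all $A,B\in\Sym^n$,
\[
 \dist_2\big(A-\Pi_-(B),\Near_2(A)\big)\le\|A-B\|_2 .
\]
\end{theorem}

\begin{proof}
Let $E=A-B$, $\epsilon=\|E\|_2$ and $t=t(A)$. We may assume $\epsilon>0$. Put
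\[
 M:=A+tI\succeq0,\qquad F:=A-\Pi_-(B)=\Pi_+(B)+E.
\]
Weyl's inequality gives $t(B)\le t+\epsilon$. Since $M-F=tI+\Pi_-(B)$, it follows that
\begin{equation}\label{eq:MF}
 -\epsilon I\preceq M-F\preceq tI.
\end{equation}
If $t\le\epsilon$, the matrix $M\in\Near_2(A)$ is therefore close enough to $F$.

Suppose that $t>\epsilon$. The matrix $C:=\Pi_+(B)(\Pi_+(B)+tI)^{-1}$ satisfies $0\preceq C\preceq I$ and $C(B+tI)=\Pi_+(B)$. Hence $F=CM+(I-C)E$. Since $[C\ \ I-C]$ is a contraction, $\|Fu\|_2^2\le\|Mu\|_2^2+\|Eu\|_2^2$ for every $u$, and so
\begin{equation}\label{eq:square}
 F^2\preceq M^2+\epsilon^2I.
\end{equation}
The matrices $G:=F+\epsilon I$ and $H:=M+M^2/(2\epsilon)$ are positive semidefinite. Let $X$ be their parallel sum~\cite{AD}, that is, the symmetric matrix with
\begin{equation}\label{eq:parallel}
 u^TXu=\min_v\ \big\{(u-v)^TG(u-v)+v^THv\big\}.
\end{equation}
Clearly $0\preceq X\preceq G=F+\epsilon I$. By~\eqref{eq:square}, $H\succeq(F^2-\epsilon^2I)/(2\epsilon)=G^2/(2\epsilon)-G$. The expression minimized in~\eqref{eq:parallel} is therefore at least
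\[
 u^TGu-2u^TGv+\frac{\|Gv\|_2^2}{2\epsilon}\ \ge\ u^TGu-2\epsilon\|u\|_2^2 .
\]
Thus $X\succeq F-\epsilon I$, and $\|X-F\|_2\le\epsilon$.

It remains to check~\eqref{eq:set}. First, $X\succeq F-\epsilon I\succeq A-tI$. Second, $G\preceq M+2\epsilon I$ by~\eqref{eq:MF}, so $X$ is at most the parallel sum of $M+2\epsilon I$ and $H$. These two matrices are functions of $M$. Applying the scalar formula $ab/(a+b)$ to their eigenvalues shows that their parallel sum is $M$. Hence $X\preceq A+tI$.
\end{proof}

\begin{corollary}
Let $A\in\Sym^n$, let $\Vh$ have orthonormal columns, and suppose that $\Lh=\Vh^TA\Vh\preceq0$. With $R$ and $D$ as in~\eqref{eq:data}, put $r:=\|R\|_2$ and $d:=\|\Pi_-(D)\|_2$. Then
\[
 \dist_2\big(A-\Vh\Lh\Vh^T,\Near_2(A)\big)\le\frac{d+\sqrt{d^2+4r^2}}{2}.
\]
In particular, the distance is at most $\|R\|_2$ when $D\succeq0$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:neg} to $B=\Vh\Lh\Vh^T+\Vh_\perp\Pi_+(D)\Vh_\perp^T$, and bound $\|A-B\|_2$ as in Corollary~\ref{cor:ritz}.
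\end{proof}

\subsection{The norms in which the bound holds}

Since \eqref{eq:bound} holds in the Schatten $p$-norms with $p=2$ and $p=\infty$, one might expect it for the values in between. It holds for none of them. In this subsection a unitarily invariant norm is defined on matrices of all sizes, by applying one symmetric gauge function $\Phi$ on finitely supported sequences to the singular values. Both $\Near(A)$ and the error refer to that norm.

\begin{theorem}\label{thm:norms}
A unitarily invariant norm satisfies~\eqref{eq:bound} for all $n$, all $A\in\Sym^n$, all $\Vh$ with orthonormal columns and all $\Lh\succeq0$ if and only if it is a multiple of the Frobenius norm or of the spectral norm.
\end{theorem}

\begin{proof}
Sufficiency follows from \cite[Theorem 2.1]{GNR} and Theorem~\ref{thm:main}. For necessity, normalize $\Phi(1)=1$. We assume that \eqref{eq:bound} holds and that $\Phi$ is not the maximum norm, and we show that $\Phi$ is Euclidean.

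\emph{Step 1: a family of test problems.} Let $A=\diag(\Lambda,-N)$, where $\Lambda\in\Sym^k$ is positive definite and $N=\diag(\mu_1,\dots,\mu_m)\succ0$. Given $H\in\Sym^k$ and $W\in\R^{m\times k}$, put $\Gamma=\Lambda^{-1}$, $K=W\Gamma$ and
\[
 [\Vh\ \Vh_\perp]=\exp\Big(h\begin{bmatrix}0&-K^T\\K&0\end{bmatrix}\Big),\qquad \Lh=\Lambda+hH,\qquad
 J(H,W):=\begin{bmatrix}H&W^T\\W&0\end{bmatrix}.
\]
For small $h>0$ we have $\Lh\succ0$ and $D=-N+O(h^2)\prec0$. With $B$ as in~\eqref{eq:B}, so that $\|\Eh\|=\|B-A\|$, expansion to first order gives
\begin{equation}\label{eq:expand}
 \Xh-\Pi_+(A)=hJ(H,W)+O(h^2),\qquad B-A=hJ(H,W+NW\Gamma)+O(h^2).
\end{equation}
Let $g\ge0$ be a dual vector of $\mu$, meaning that $g^T\mu=\Phi(\mu)$ and $g^Tx\le\Phi(x)$ for all $x\in\R^m$. Passing to a principal submatrix or to the diagonal does not increase a unitarily invariant norm. Hence every $X\in\Near(A)$ satisfies
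\[
 \Phi(\mu)=\|\Pi_+(A)-A\|\ge\|X-A\|\ge\sum_jg_j(X_{k+j,k+j}+\mu_j).
\]
Since $X\succeq0$, we conclude that
\begin{equation}\label{eq:active}
 \text{row and column $k+j$ of $X$ vanish whenever } g_j>0.
\end{equation}

\emph{Step 2: $\Phi(1,1,z,z)>\Phi(1,1)$ for all $z>0$.} There is a vector $\mu$ with distinct positive entries such that $\Phi(\mu)>\max_j\mu_j$. Each $g_j$ is at most $\Phi(1)=1$, so at least two of them are positive, say $g_1$ and $g_2$. Take $k=2$, $H=0$ and $W=\big[\begin{smallmatrix}W_0\\0\end{smallmatrix}\big]$ with $W_0\in\R^{2\times2}$.

Partition the coordinates into $\{k+1,k+2\}$ and the rest. By~\eqref{eq:active}, the matrices $\Xh-X$ and $\Xh$ have the same off-diagonal blocks for every $X\in\Near(A)$. Deleting the two diagonal blocks does not increase the norm. So \eqref{eq:bound} and~\eqref{eq:expand} give
\begin{equation}\label{eq:nu}
 \|J(0,W_0)\|\le\|J(0,W_0+N_0W_0\Gamma)\|,\qquad N_0:=\diag(\mu_1,\mu_2),
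\end{equation}
for all $\Gamma\succ0$, and by continuity for all $\Gamma\succeq0$.

Suppose that $\Phi(1,1,z,z)=\Phi(1,1)$ for some $z>0$. The same then holds for all smaller $z$, so we may take $z<1$. It follows that $\|J(0,W_0)\|=\Phi(1,1)\|W_0\|_2$ whenever $\sigma_2(W_0)\le z\sigma_1(W_0)$. Choose $W_0$ with $0<\sigma_2(W_0)<z\sigma_1(W_0)$ and leading left singular vector $u=(1,1)^T/\sqrt2$. Let $v$ be the corresponding right singular vector, which is parallel to $W_0^Tu$. Since $\mu_1\ne\mu_2$ and $W_0$ is invertible, $W_0^TN_0u$ and $v$ are linearly independent. We can therefore find $y$ with
\[
 (u^TN_0W_0y)(y^Tv)<0.
\]
This number is the derivative of $\|W_0+\eta N_0W_0yy^T\|_2$ at $\eta=0$. Thus $\Gamma=\eta yy^T$ violates~\eqref{eq:nu} for small $\eta>0$, a contradiction.

\emph{Step 3: a test problem with a unique minimizer.} Now take $N=I_2$, with dual vector $g_1=g_2=\Phi(1,1)/2$, and let $k$ be arbitrary. By~\eqref{eq:active}, every $X\in\Near(A)$ satisfies $X-A=\diag(Z,I_2)$ for some $Z\in\Sym^k$. If $z:=\|Z\|_2>0$, then monotonicity, convexity and Step~2 give
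\[
 \|X-A\|\ge\Phi(1,1,z,0)\ge\Phi(1,1,z/2,z/2)>\Phi(1,1),
\]
which is impossible. Hence $\Near(A)=\{\Pi_+(A)\}$. Let $W$ have rows $w^T\ne0$ and $0$. Then \eqref{eq:bound} and~\eqref{eq:expand} yield
\begin{equation}\label{eq:orth}
 \left\|\begin{bmatrix}H&w\\w^T&0\end{bmatrix}\right\|\le
 \left\|\begin{bmatrix}H&w+y\\(w+y)^T&0\end{bmatrix}\right\|
\end{equation}
for $y=\Gamma w$ and any $\Gamma\succeq0$. The choice $\Gamma=yy^T/(y^Tw)$ covers every $y$ with $y^Tw>0$. By continuity, \eqref{eq:orth} also holds for every $y\perp w$.

\emph{Step 4: the gradient of $\Phi$ is radial.} Let $n\ge3$. Let $x\in\R^n$ be a point at which $\Phi$ has a gradient $\gamma$ and whose entries have distinct nonzero moduli. Almost every $x$ has these properties. We claim that $\gamma$ is parallel to $x$. By sign invariance we may assume $x_1,x_2>0>x_3$.

Put $E=\diag(x)$, and choose a unit vector $e$ with no zero entry such that $e^TEe=0$. Applying \eqref{eq:orth} in an orthonormal basis that ends with $e$, we get
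\[
 \|E\|\le\|E+\eta(ye^T+ey^T)\|\qquad\text{for all }\eta\in\R\text{ and all }y\perp e,\,Ee.
\]
The matrix on the right has eigenvalues $x_i+2\eta y_ie_i+O(\eta^2)$, so $\sum_i\gamma_ie_iy_i=0$ for all such $y$. The vector $(\gamma_ie_i)_i$ therefore lies in the span of $e$ and $Ee$. In other words, $\gamma_i=\alpha+\beta x_i$ for some $\alpha,\beta$ and all $i$.

Repeat the argument with $x_1$ replaced by $-x_1$. This changes the sign of $\gamma_1$ only. The coefficients $\alpha,\beta$ stay the same, because they are determined by $i=2,3$. Hence $-\gamma_1=\alpha-\beta x_1$, so $\alpha=0$ and the claim follows.

By Euler's identity, $\Phi(x)=\beta\|x\|_2^2$. The locally Lipschitz function $\Phi(x)/\|x\|_2$ thus has zero gradient almost everywhere on the connected set $\R^n\setminus\{0\}$, and it is constant.
\end{proof}

\section{Bounding the error for other matrix functions}\label{sec:functions}

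Other nearness problems are solved by applying a different Lipschitz function $f$ to the eigenvalues. As with $\Pi_+$, the ratio $\|f(A)-f(B)\|_2/\|A-B\|_2$ need not be bounded independently of the dimension~\cite{AP}. Nevertheless, $f(B)$ is always close to a matrix that obeys every affine inequality satisfied by $f$ on the spectral interval of $A$. We make no attempt to optimize the constant.

\begin{theorem}\label{thm:functions}
Let $A,B\in\Sym^n$ and $\mathcal I=[\lambda_{\min}(A),\lambda_{\max}(A)]$. There is a linear map $\mathcal L$ from the Lipschitz functions $f:\R\to\R$ to $\Sym^n$ such that
\begin{enumerate}
\item[(i)] $\mathcal L(f)=f(A)$ if $f$ is affine;
\item[(ii)] $\mathcal L(f)\succeq0$ if $f\ge0$ on $\mathcal I$;
\item[(iii)] $\|\mathcal L(f)-f(B)\|_2\le15\Lip(f)\|A-B\|_2$, where $\Lip(f)$ is the Lipschitz constant.
\end{enumerate}
\end{theorem}

\begin{proof}
If $A=B$ or $\mathcal I$ is a point, take $\mathcal L(f)=f(A)$. Otherwise an affine change of variable makes $\mathcal I=[-1,1]$. Let $\epsilon=\|A-B\|_2$ and $\delta=2\epsilon$. Obtain $B'$ from $B$ by moving each eigenvalue to the nearest point of $\mathcal I$. Each moves by at most $\epsilon$, so $\|A-B'\|_2\le\delta$. Define
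\[
 \tau(x):=\Big(\frac{1-|x|}{1-|x|+\delta}\Big)^{1/2},\qquad T:=\tau(A),\qquad
 M_\pm:=\tfrac12\big[(I\pm A)-T(I\pm B')T\big].
\]
We have $I\pm B'\preceq(1+\delta)I\pm A$, and $\tau(x)^2(1+\delta\pm x)\le1\pm x$ on $\mathcal I$. Hence $M_\pm\succeq0$, and the map
\[
 \mathcal L(f):=Tf(B')T+f(1)M_++f(-1)M_-
\]
satisfies (ii). Substituting $f(x)=1$ and $f(x)=x$ gives (i).

For (iii), let $\Lip(f)\le1$ and write $f=\ell+f_0$, where $\ell$ is the affine interpolant of $f$ at $\pm1$. Then $\|\mathcal L(\ell)-\ell(B')\|_2\le\delta$. On $\mathcal I$,
\[
 |f_0(x)|=\Big|\tfrac{1+x}2\big(f(x)-f(1)\big)+\tfrac{1-x}2\big(f(x)-f(-1)\big)\Big|\le1-x^2 .
\]
The inequality $(1+s)^{-1/2}\ge1-s/2$ gives $(1-x^2)(1-\tau(x))\le\delta$ on $\mathcal I$. Also $\|A^2-B'^2\|_2\le2\delta$ and $0\preceq T\preceq I$. Since $\mathcal L(f_0)=Tf_0(B')T$, we obtain
\[
 \|\mathcal L(f_0)-f_0(B')\|_2\le2\|f_0(B')(I-T)\|_2\le2\|(I-B'^2)(I-T)\|_2\le6\delta .
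\]
Finally $\|f(B')-f(B)\|_2\le\epsilon$. The three errors add up to $7\delta+\epsilon=15\epsilon$.
\end{proof}

\begin{corollary}
All distances below are in the spectral norm.
\begin{enumerate}
\item[(a)] Let $A,B\in\Sym^n$ and $\alpha\le\beta$. The matrix obtained by clipping the eigenvalues of $B$ to $[\alpha,\beta]$ lies within $15\|A-B\|_2$ of a nearest matrix to $A$ in $\{X:\alpha I\preceq X\preceq\beta I\}$.
\item[(b)] Let $A,B\in\R^{m\times n}$. The matrix obtained by clipping the singular values of $B$ at $1$ lies within $15\|A-B\|_2$ of a nearest contraction to $A$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), let $f(x)=\min\{\beta,\max\{\alpha,x\}\}$. The optimal distance is $\rho=\max_{x\in\mathcal I}|f(x)-x|$. By (i) and (ii), the matrix $X=\mathcal L(f)$ satisfies $\alpha I\preceq X\preceq\beta I$ and $-\rho I\preceq X-A\preceq\rho I$. It is therefore a minimizer, and (iii) applies.

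For (b), apply (a) with $[\alpha,\beta]=[-1,1]$ to $\big[\begin{smallmatrix}0&A\\A^T&0\end{smallmatrix}\big]$ and $\big[\begin{smallmatrix}0&B\\B^T&0\end{smallmatrix}\big]$, and take upper right blocks. The optimal distance is $\max\{0,\|A\|_2-1\}$ in both problems.
\end{proof}

\section{Examples}

We close with the two obstructions mentioned in the introduction. The first shows that the minimizer in~\eqref{eq:main} cannot always be taken to be $\Pi_+(A)$. It is the classical link between the matrix absolute value and triangular truncation (see~\cite{Davies,AP}), written for Ritz pairs.

\begin{example}\label{ex:log}
In Step~1 of the proof of Theorem~\ref{thm:norms}, take $m=k$, $\Lambda=\diag(\lambda_1,\dots,\lambda_k)$ and $\Lh=\Vh^TA\Vh=\Lambda+O(h^2)$. Then \eqref{eq:expand} holds with $H=0$. With $G:=W+NW\Lambda^{-1}$, which can be any nonzero matrix,
\[
 \lim_{h\downarrow0}\frac{\|\Xh-\Pi_+(A)\|_2}{\|R\|_2}=\frac{\|W\|_2}{\|G\|_2},\qquad W_{ji}=\frac{\lambda_i}{\lambda_i+\mu_j}\,G_{ji}.
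\]
Choose $\lambda_i=q^{2i+1}$ and $\mu_j=q^{2j}$. As $q\to\infty$, the matrix $W$ tends to the upper triangular part of $G$. The norm of triangular truncation is asymptotic to $\pi^{-1}\log k$~\cite{ACN}. Hence $\|\Xh-\Pi_+(A)\|_2/\|R\|_2$ is unbounded as $k$ grows, although $\Lh\succ0$ and $D\prec0$. For these same matrices and small $h$, formula~\eqref{eq:explicit} gives an exact minimizer of rank $k$ within $\|R\|_2$ of $\Xh$.
\end{example}

The second shows that Theorem~\ref{thm:nonexp} is a property of the particular minimizer $\Pi_+(B)$, and not of the whole set $\Near_2(B)$.

\begin{example}\label{ex:sqrt}
Let $0<\epsilon<1$, $A=\diag(0,-1,-1)$ and $B=\diag(0,-1+\epsilon,-1)$. Then $t(A)=t(B)=1$ and $\|A-B\|_2=\epsilon$. For $w=(1,\sqrt\epsilon,0)^T$, the matrix $Z=\frac12ww^T$ satisfies $B-I\preceq0\preceq Z\preceq B+I$, so $Z\in\Near_2(B)$. Every $X\in\Near_2(A)$ satisfies $0\preceq X\preceq\diag(1,0,0)$, and so $X_{12}=0$. Therefore $\dist_2(Z,\Near_2(A))\ge\sqrt\epsilon/2$.
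\end{example}

\begin{thebibliography}{99}

\bibitem{AP} A.~B. Aleksandrov and V.~V. Peller. Estimates of operator moduli of continuity. \emph{J. Funct. Anal.}, 261:2741--2796, 2011. arXiv:1104.3553.

\bibitem{AD} W.~N. Anderson, Jr. and R.~J. Duffin. Series and parallel addition of matrices. \emph{J. Math. Anal. Appl.}, 26:576--594, 1969.

\bibitem{ACN} J.~R. Angelos, C.~C. Cowen and S.~K. Narayan. Triangular truncation and finding the norm of a Hadamard multiplier. \emph{Linear Algebra Appl.}, 170:117--135, 1992.

\bibitem{Bouldin} R.~Bouldin. Positive approximants. \emph{Trans. Amer. Math. Soc.}, 177:391--403, 1973.

\bibitem{Davies} E.~B. Davies. Lipschitz continuity of functions of operators in the Schatten classes. \emph{J. London Math. Soc.}, 37:148--157, 1988.

\bibitem{DKW} C.~Davis, W.~M. Kahan and H.~F. Weinberger. Norm-preserving dilations and their applications to optimal error bounds. \emph{SIAM J. Numer. Anal.}, 19:445--469, 1982.

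\bibit{GNR} P.~J. Goulart, Y.~Nakatsukasa and N.~Rontsis. Accuracy of approximate projection to the semidefinite cone. \emph{Linear Algebra Appl.}, 594:177--192, 2020. arXiv:1908.01606.

\bibitem{Halmos} P.~R. Halmos. Positive approximants of operators. \emph{Indiana Univ. Math. J.}, 21:951--960, 1972.

\bibitem{Higham} N.~J. Higham. Computing a nearest symmetric positive semidefinite matrix. \emph{Linear Algebra Appl.}, 103:103--118, 1988.

\bibitem{Kato} T.~Kato. Continuity of the map $S\to|S|$ for linear operators. \emph{Proc. Japan Acad.}, 49:157--160, 1973.

\bibitem{Parrott} S.~Parrott. On a quotient norm and the Sz.-Nagy--Foia\c{s} lifting theorem. \emph{J. Funct. Anal.}, 30:311--328, 1978.

\bibitem{Phillips} R.~S. Phillips. The extension of dual subspaces invariant under an algebra. In \emph{Proc. Internat. Sympos. Linear Spaces (Jerusalem, 1960)}, pages 366--398, 1961.

\bibitem{RGN} N.~Rontsis, P.~Goulart and Y.~Nakatsukasa. Efficient semidefinite programming with approximate ADMM. \emph{J. Optim. Theory Appl.}, 192:292--320, 2022.

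\end{thebibliography}
\end{document}
```

Before compiling, change `\bibit{GNR}` in the bibliography to `\bibitem{GNR}`.
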